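\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}
\title{Global Convergence of LINE and Its Equivalence with Matrix Factorization in Constant Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LINE~\cite{line} is commonly described as factoring a shifted Pointwise Mutual Information (PMI) matrix. The usual derivation treats all inner products as independent variables, so it ignores both the small embedding dimension and the training algorithm.
We analyze the algorithm itself: plain stochastic gradient descent with edge sampling and negative sampling, started at a random point near the origin.
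We prove that on every network of bounded degree, with a dimension independent of the number $n$ of vertices and with $O(n)$ steps, its expected objective is at most $\varepsilon$ above that of the shifted \emph{positive} PMI matrix, whatever the rank of this matrix.
Specifically, LINE(1st) with noise proportional to the degrees comes within $\varepsilon$ of its global optimum over all dimensions, and it factors the positive PMI matrix, with errors measured after the sigmoid.
On large networks LINE(2nd) factors the positive PMI matrix too. It cannot reach the untruncated matrix in $o(n\log n)$ steps, but it does so in $O(n)$ steps once a constant is subtracted from the scores.
No random graph model, regularization or added noise is needed.
\end{abstract}

\section{Notation and Definition}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a network with $n$ vertices, directed edges of weight $w_{ij}>0$, and total weight $\vol$. An undirected edge counts once in each direction. The weighted out-degree and in-degree are $\deg^+$ and $\deg^-$. We write $k\ge1$ for the number of negative samples and $q$ for the noise distribution. Fix $\kappa,\Delta\ge1$ with
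\[
\max\Big\{\frac{\deg^+(i)}{\vol},\ \frac{\deg^-(i)}{\vol},\ q_i\Big\}\le\frac{\kappa}{n}\quad\text{for all }i,\qquad |\mathcal E|\le\Delta n .
\]
If $q$ is proportional to a degree or to its $3/4$ power, the bound on $q_i$ follows from the other two. An unweighted network with maximum degree $D$ and no isolated vertex then has $\kappa,\Delta=O(D)$.

LINE(2nd) gives each vertex a vector $v_i\in\mathbb R^d$ and a context vector $u_i\in\mathbb R^d$, while LINE(1st) sets $u_i=v_i$. The trainable vectors are the rows $z_a$ of a matrix $Z\in\mathbb R^{N\times d}$, where $N=2n$ for LINE(2nd) and $N=n$ for LINE(1st). The \emph{score matrix} is $X=ZZ^T-\theta$, where a fixed offset $\theta\ge0$ is subtracted from every entry. LINE itself is the case $\theta=0$.

A \emph{sample} consists of an edge $(i,j_0)$, drawn with probability $w_{ij_0}/\vol$, and independent vertices $j_1,\dots,j_k\sim q$. For $0\le r\le k$, let $a$ be the row of $v_i$ and $b$ the row of $u_{j_r}$, and put $B_r=e_ae_b^T+e_be_a^T$ and $x_r=X_{ab}$. The symmetrized distributions of positive and negative pairs are $P=\frac12\E B_0$ and $Q=\frac12\E B_1$, and we set $\mu=P+kQ$. With $\sigma(x)=1/(1+e^{-x})$ and $\ell=-\log\sigma$, the objective is
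\begin{equation}\label{objective}
O(Z)=F(X),\qquad F(X)=\sum_{a,b}\big[P_{ab}\,\ell(X_{ab})+kQ_{ab}\,\ell(-X_{ab})\big].
\end{equation}
Each summand is convex and is minimized at
\begin{equation}\label{pmi}
M_{ab}=\log\frac{P_{ab}}{Q_{ab}}-\log k .
\end{equation}
Here $M_{ab}=-\infty$ if $P_{ab}=0$, and $0\cdot\infty=0$ throughout. For $q\propto\deg^-$, $M$ is the shifted PMI matrix derived in~\cite{wwy}.\footnote{For LINE(1st) this is Eq.~15 of~\cite{wwy}. The later rewriting of that formula as twice a PMI replaces $\log 2x$ by $2\log x$, and we do not use it.} The \emph{shifted positive PMI matrix}~\cite{levy} is the entrywise maximum $M^+=\max(M,0)$. Since entries can be infinite, we compare matrices by
\[
\dist^2(X,Y)=\sum_{a,b}\mu_{ab}\big(\sigma(X_{ab})-\sigma(Y_{ab})\big)^2 .
\]

Training takes $S$ steps. Each step draws a fresh sample and follows its gradient:
\begin{equation}\label{sgd}
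Z_{t+1}=(I-\eta_tg_t)Z_t,\qquad g_t=\sum_{r=0}^k c_{t,r}B_{t,r},\qquad c_{t,r}=\sigma(x_{t,r})-\mathbf 1[r=0].
\end{equation}
The learning rates are deterministic, with $0\le\eta_t\le\eta$ for all $t$ and $\eta_t\ge\eta/2$ for $t\le S/2$. This covers constant and linearly decaying rates.

The entries of $Z_0$ are independent of each other and of the samples. They have densities bounded by $e^K$, where $K\ge\log d$, and every row has norm at most $1$. LINE's usual choice, uniform on $[-\frac1{2d},\frac1{2d}]$, has $K=\log d$.\footnote{We treat the serial algorithm, with the $k+1$ terms of a sample applied together. The released LINE(2nd) code starts the context vectors at exactly zero. Our upper bounds do not cover this, although they allow random entries as small as $\exp(-d^{1/96})$.}

For matrices with $N$ rows we use the normalized inner product $\langle A,B\rangle=\frac1N\tr(A^TB)$ and its norm $\|A\|$. The Frobenius, operator and trace norms are not normalized. Define
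\[
G(X)_{ab}=2N\frac{\partial F}{\partial X_{ab}}=2N\mu_{ab}\big(\sigma(X_{ab})-\sigma(M_{ab})\big),
\]
and write $X_t,O_t,G_t$ for the values at $Z_t$. Finally, put
\[
\Lambda=2(k+1)\kappa(1+\theta),\qquad T=\eta S/N .
\]

\section{Proof}

Levy and Goldberg~\cite{levy} obtained the PMI matrix for skip-gram by setting the derivative in each inner product to zero. Wang, Wang and Ye~\cite{wwy} and Qiu et al.~\cite{netmf} did the same for LINE. In our notation they solve $G=0$, whereas a critical point of $O$ only satisfies $GZ=0$. For $d\ll n$ the second condition is far weaker.

Later work shows that bounded-degree graphs have low-dimensional logistic representations~\cite{chanpuriya}, and describes global minimizers on random graphs~\cite{davison}, without proving that training finds them. The closest results on training are those of Harker and Bhaskara~\cite{harker}, who follow DeepWalk on block models while the embedding is still small, and of Karkada et al.~\cite{karkada}, who study a quartic approximation of the loss. The small-initialization analyses~\cite{stoger,ma} assume a low-rank target with restricted isometry or random sampling, and the mean-field theory of~\cite{chizat} lets the width tend to infinity. We know of no earlier global guarantee for LINE on arbitrary sparse networks in a dimension independent of $n$.

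Our main theorem says that training does solve $G=0$ in mean square, and therefore competes with score matrices of any rank and signature.

\begin{theorem}\label{main}
There are absolute constants $C,C'$ such that the following holds for both LINE(1st) and LINE(2nd). Suppose that $T\ge\Lambda^C$, $\eta\le T^{-4}$ and $T^4/\eta\le d\le n$. Put $\gamma=\Lambda^C\sqrt K\,T^{-1/12}$, and let $\avg_s$ be the average over $0\le s<\lfloor S/4\rfloor$. Then
\begin{equation}\label{stationary}
\avg_s\E\|G_s\|^2\le\gamma^2,
\end{equation}
and every symmetric $Y\in\mathbb R^{N\times N}$ satisfies
\begin{equation}\label{oracle}
\E\,O_S\le F(Y-\theta)+\gamma\,(1+\|Y\|).
\end{equation}
In particular, for $0<\varepsilon<1$, the choice
\begin{equation}\label{setting}
(\Lambda\Delta/\varepsilon)^{C'}\le d\le n,\qquad \eta=d^{-1/2},\qquad S=\lfloor Nd^{5/8}\rfloor,\qquad K\le d^{1/96}
\end{equation}
gives
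\begin{equation}\label{truncated}
\E\,O_S\le F\big(\max(M,-\theta)\big)+\varepsilon .
\end{equation}
\end{theorem}

Thus the dimension and the number of samples per vertex are polynomial in $\Lambda\Delta/\varepsilon$ and do not depend on $n$. The exponents are not optimized, and they give no numerical guarantee at the dimensions used in practice. We prove Theorem~\ref{main} first, and then identify the matrices factored by LINE(2nd) and LINE(1st).

\subsection{Training Treats the Inner Products as Independent}

By Eq.~\ref{sgd}, $Z_t=\Phi_tZ_0$ for the $N\times N$ matrix
\[
\Phi_t=(I-\eta_{t-1}g_{t-1})\cdots(I-\eta_0g_0).
\]
We will show that if $G_t$ stays large, then many singular values of $\Phi_t$ become huge. The embedding remains of moderate size, so $Z_0$ would have to be almost orthogonal to all the corresponding directions. Although $\Phi_t$ depends on $Z_0$, it does so only through the $(k+1)S$ numbers $c_{t,r}$, and these are too few to arrange that.

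This counting resembles description-length arguments in adaptive data analysis~\cite{dwork}. The potential that detects the growth is a truncated matrix logarithm, suggested by the exponential form of the trajectory for commuting gradients~\cite{gunasekar}. Lemma~\ref{descent} is the standard descent estimate for stochastic gradients~\cite{ghadimi}, adapted to our objective.

Below, $x\lesssim y$ means $x\le\Lambda^{O(1)}y$ with an absolute exponent. The constant $C$ is chosen after all these exponents. Note that $N\ge d\ge T^8$, and hence $K\ge\log T$.

Let $\mathcal I_t$ be the set of rows in sample $t$, and let $\bar g_t=\sum_rB_{t,r}$. The entries of $\bar g_t$ sum to $2(k+1)\le\Lambda$, and $|g_t|\le\bar g_t$ entrywise. So $|\mathcal I_t|\le\Lambda$, and both $g_t$ and $\bar g_t$ have trace norm at most $\Lambda$. Since $\E\bar g_t=2\mu$, the definition of $\kappa$ gives
\begin{equation}\label{basic}
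\sum_b2\mu_{ab}\le\frac\Lambda N,\quad \Pr(a\in\mathcal I_t)\le\frac\Lambda N,\quad \|G_t\|_{\rm op}\le\Lambda,\quad \E[g_t\mid\text{past}]=\frac{G_t}N .
\end{equation}

The function $f(x)=\log(1+e^x)$ is convex, and $f'=\sigma$ is $\frac14$-Lipschitz. Therefore
\begin{equation}\label{scalar}
2\big(\sigma(x')-\sigma(x)\big)^2\le f(x')-f(x)-\sigma(x)(x'-x)\le\tfrac18(x'-x)^2 .
\end{equation}
We have $F(X)=\sum_{a,b}[\mu_{ab}f(X_{ab})-P_{ab}X_{ab}]$. Let $X,G$ belong to $Z$, and let $X',G'$ belong to $Z+A$, so that $X'-X=AZ^T+ZA^T+AA^T$. Summing Eq.~\ref{scalar} with weights $\mu_{ab}\le\Lambda/(2N)$ yields
\begin{equation}\label{bregman}
\begin{aligned}
\frac1\Lambda\|G'-G\|^2&\le O(Z+A)-O(Z)-\langle GZ,A\rangle-\tfrac12\langle GA,A\rangle\\
&\le\frac18\sum_{a,b}\mu_{ab}(X'_{ab}-X_{ab})^2 .
\end{aligned}
\end{equation}

We begin with the size of the embedding. At a given step write $y_a=|z_a|^2$ and $\bar y=\max_{a\in\mathcal I_t}y_a$.

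\begin{lemma}\label{norms}
At every step, $\frac1N\sum_a\E y_a^2\lesssim T^2$ and $\E\bar y^2\lesssim T^2$. Consequently $\E\|Z_t\|^2\lesssim T$ and $\E\|g_tZ_t\|^2\lesssim T/N$.
\end{lemma}

\begin{proof}
Since $x\sigma(-x)\le1$ for all real $x$, every sampled pair satisfies $-c_{t,r}(x_{t,r}+\theta)\le1+\theta$. Hence, for $a\in\mathcal I_t$,
\[
-z_a\cdot(g_tZ_t)_a\le\Lambda,\qquad |(g_tZ_t)_a|^2\le\Lambda^2\bar y .
\]
So $y_a$ increases by at most $\xi=2\Lambda\eta+\Lambda^2\eta^2\bar y$, and $y_a^2$ by at most $2\bar y\xi+\xi^2$. The other rows do not move.

Let $m$ be the largest of $1$ and the numbers $\frac1N\sum_a\E y_a^2$ at the times $t\le S$. It is finite. The sample is independent of $Z_t$, so $\E\bar y^2\le\Lambda m$ by Eq.~\ref{basic}. Each step therefore increases $\frac1N\sum_a\E y_a^2$ by $\lesssim(\eta\sqrt m+\eta^2m)/N$. Summing gives $m\lesssim1+T\sqrt m+\eta Tm$. As $\eta T\le\Lambda^{-3C}$, the last term can be absorbed, and $m\lesssim T^2$. The remaining bounds follow by Cauchy--Schwarz.
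\end{proof}

Next, the objective nearly decreases. Put $h_t=\E\|G_tZ_t\|^2$.

\begin{lemma}\label{descent}
For $s\le t\le S$ we have $\E O_t-\E O_s\lesssim1/T$. Moreover, $\frac1S\sum_{t\le S/2}h_t\lesssim1/T$.
\end{lemma}

\begin{proof}
Apply the upper bound in Eq.~\ref{bregman} with $A=-\eta_tg_tZ_t$. We have $\E\langle G_tZ_t,A\rangle=-\eta_th_t/N$ and $\E|\langle G_tA,A\rangle|\lesssim\eta^2T/N$. Writing $A_a$ for the rows of $A$, the symmetry of $\mu$ gives
\[
\sum_{a,b}\mu_{ab}(X'_{ab}-X_{ab})^2\le6\sum_{a,b}\mu_{ab}|A_a|^2\big(y_b+|A_b|^2\big)
\lesssim\eta^2\sum_{a\in\mathcal I_t}\sum_b\mu_{ab}(\bar y^2+y_b^2).
\]
By Eq.~\ref{basic} and Lemma~\ref{norms}, this has expectation $\lesssim\eta^2T^2/N$. Thus
\[
\E O_{t+1}-\E O_t+\eta_th_t/N\lesssim\eta^2T^2/N .
\]
Over all steps the right-hand sides add up to $\eta T^3\le1/T$, which proves the first claim. Since $O\ge0$ and $O_0\le\Lambda$, we also get $\sum_t\eta_th_t/N\lesssim1$, which gives the second.
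\end{proof}

It follows that $G_t$ is almost constant over long stretches of training. Let $L=\lfloor ST^{-2/3}\rfloor$ and $\tau=\eta L/N$, so that $\frac12T^{1/3}\le\tau\le T^{1/3}$. For $s<\lfloor S/4\rfloor$ we have $s+L\le S/2$.

\begin{lemma}\label{slow}
Let $\omega_s=\max_{s\le t<s+L}\E\|G_t-G_s\|^2$. Then $\avg_s\omega_s\lesssim T^{-1/3}$.
\end{lemma}

\begin{proof}
The lower bound in Eq.~\ref{bregman} with $A=Z_t-Z_s$, together with Lemma~\ref{descent}, gives
\[
\E\|G_t-G_s\|^2\lesssim 1/T+h_s+\E\|A\|^2 .
\]
Split $A$ as
\[
A=-\sum_{u=s}^{t-1}\frac{\eta_u}NG_uZ_u-\sum_{u=s}^{t-1}\eta_u\Big(g_u-\frac{G_u}N\Big)Z_u .
\]
The first sum has mean square norm at most $\frac{\tau^2}L\sum_{u=s}^{s+L-1}h_u$. The second is a martingale, so by Lemma~\ref{norms} its mean square norm is $\lesssim L\eta^2T/N=\eta\tau T\le1/T$. Averaging over $s$ and using Lemma~\ref{descent}, we obtain $\avg_s\omega_s\lesssim\tau^2/T$.
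\end{proof}

We now use the randomness of $Z_0$. Let $W_t=\Phi_t\Phi_t^T$. It is positive definite because $\eta\Lambda\le\frac12$.

\begin{lemma}\label{spectrum}
For every $t\le S$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $W_t$ satisfy
\[
\E\,\frac1N\sum_a|\log\lambda_a|\lesssim K .
\]
\end{lemma}

\begin{proof}
\emph{A net for the possible products.} Given the samples, define $\Phi(c)$ for every $c\in[-1,1]^{(k+1)t}$ by using the entries of $c$ as the coefficients in Eq.~\ref{sgd}. The true $\Phi_t$ is one of these matrices. Let
\[
\bar\Phi=(I+2\eta\bar g_{t-1})\cdots(I+2\eta\bar g_0),\qquad\Gamma=\|\bar\Phi\mathbf 1\|^2 ,
\]
where $\mathbf 1$ is the all-ones column. By Eq.~\ref{basic}, $\E\bar g_u\preceq(\Lambda/N)I$ and $\E\bar g_u^2\preceq(\Lambda^3/N)I$. Hence $\E(I+2\eta\bar g_u)^2\preceq(1+5\eta\Lambda/N)I$, and independence of the samples gives $\E\Gamma\le e^{5\Lambda T}$.

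If $|c-c'|_\infty\le\delta$, a monomial of degree $j$ in the coefficients changes by at most $j\delta\le2^j\delta$. Expanding the products, we get the entrywise bounds $|\Phi(c)|\le\bar\Phi$ and $|\Phi(c)-\Phi(c')|\le\delta\bar\Phi$. Since the rows of $Z_0$ have norm at most $1$,
\begin{equation}\label{net}
\|\Phi(c)\|^2\le\Gamma,\quad \|\Phi(c)-\Phi(c')\|^2\le\delta^2\Gamma,\quad \|(\Phi(c)-\Phi(c'))Z_0\|^2\le\delta^2\Gamma .
\end{equation}
Take $\delta=e^{-4\Lambda T}$, and fix a $\delta$-net of the cube with at most $(3/\delta)^{(k+1)S}\le\exp(5\Lambda^2T^2N/\eta)$ points.

\emph{No point of the net can avoid $Z_0$.} We use the following theorem of Rudelson and Vershynin~\cite[Theorem~1.1]{rv}. If a random vector has independent coordinates with densities at most $\rho$, then its orthogonal projection onto any fixed $r$-dimensional subspace has density at most $(C_0\rho)^r$, where $C_0$ is absolute.

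Put $p=\lceil N/T\rceil\le2N/T$. For a net point $c'$, let $\Pi$ project onto $p$ leading right singular vectors of $\Phi(c')$. Given the samples, $Z\mapsto\Pi Z$ is a fixed orthogonal projection of rank $pd$. A ball of radius $x\sqrt r$ in $\mathbb R^r$ has volume at most $(5x)^r$. Hence, with $a_0=1/(5eC_0)$, the inequality
\begin{equation}\label{smallball}
\|\Pi Z_0\|_F\ge a_0e^{-K}\sqrt{pd}
\end{equation}
fails with probability at most $e^{-pd}\le\exp(-T^3N/\eta)$. Since $T\ge10\Lambda^2$, it holds for all net points at once, except with probability at most $e^{-T}$.

\emph{Large eigenvalues.} Let $\mathcal A$ be the event that Eq.~\ref{smallball} holds on the whole net, $\Gamma\le e^{6\Lambda T}$, and $\|Z_t\|^2\le T^2$. By Markov's inequality and Lemma~\ref{norms}, $\Pr(\mathcal A^c)\lesssim1/T$.

On $\mathcal A$, take a net point $c'$ within $\delta$ of the true coefficients, and write $\Phi'=\Phi(c')$. As $N\delta^2\Gamma\le p$, Eq.~\ref{net} gives
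\[
\|\Phi_t-\Phi'\|_F\le\sqrt p,\qquad \|\Phi'Z_0\|_F\le\|Z_t\|_F+\sqrt p\le2T^{3/2}\sqrt p .
\]
Let $s_j$ denote the $j$-th largest singular value. The first bound gives $s_p(\Phi_t-\Phi')\le1$. The second, with $\|\Phi'Z_0\|_F\ge s_p(\Phi')\|\Pi Z_0\|_F$ and Eq.~\ref{smallball}, gives $s_p(\Phi')\le2e^KT^{3/2}/a_0$. By Weyl's inequality, $s_{2p}(\Phi_t)\le1+2e^KT^{3/2}/a_0$. Thus $\log\lambda_a\lesssim K$ for all $a\ge2p$.

For the other eigenvalues, $\sum_a\lambda_a\le N\Gamma$ and concavity give
\[
\sum_{a\le2p}\log^+\lambda_a\le2p\log(1+T\Gamma)\lesssim N .
\]
So $\frac1N\sum_a\log^+\lambda_a\lesssim K$ on $\mathcal A$. On every outcome this average is at most $\log(1+\Gamma)\le6\Lambda T+\Gamma e^{-5\Lambda T}$, so $\mathcal A^c$ contributes $\lesssim1$ to its expectation. Hence $\E\frac1N\sum_a\log^+\lambda_a\lesssim K$.

\emph{Small eigenvalues.} We have $\log\det(I-\eta_ug_u)\ge-\eta_u\tr g_u-\eta^2\Lambda^2$. Since $c_{u,0}\le0$, we also have $\E\tr g_u\le2k\tr Q\le\Lambda/N$. Therefore
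\[
\E\,\frac1N\sum_a\log\lambda_a\ge-2\big(\Lambda T/N+\Lambda^2\eta T\big)\ge-4\Lambda^2 .
\]
The identity $|\log\lambda|=2\log^+\lambda-\log\lambda$ completes the proof.
\end{proof}

It remains to show that a large and slowly varying $G_t$ is incompatible with Lemma~\ref{spectrum}.

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{The potential.} Let $H=\lceil T^{1/6}\rceil$, and define
\[
R_{t,l}=(I+e^{-l}W_t)^{-1},\qquad\Psi_t=\sum_{l=-H}^HR_{t,l}.
\]
Then $0\preceq R_{t,l}\preceq I$ and $0\preceq\Psi_t\preceq3HI$. Write $R=R_{t,l}$ and $A=I-\eta_tg_t$. From $W_{t+1}=AW_tA$ we get the exact identity
\[
R_{t+1,l}=A^{-1}R\big(I+(A^{-2}-I)R\big)^{-1}A^{-1}.
\]
Expanding the inverses in Neumann series gives
\[
R_{t+1,l}=R+\eta_t\big[(I-R)g_tR+Rg_t(I-R)\big]+\text{remainder}.
\]
The remainder has trace norm $O(\eta^2\Lambda^2)$. This uses only $\|R\|_{\rm op}\le1$, so it holds however ill-conditioned $W_t$ is. Define a linear map on symmetric matrices by
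\[
\mathcal T_tB=\sum_{l=-H}^H\big[(I-R_{t,l})BR_{t,l}+R_{t,l}B(I-R_{t,l})\big].
\]
For $t\ge s$, both $G_s$ and $\mathcal T_t$ are determined before sample $t$ is drawn. So Eq.~\ref{basic} gives
\begin{equation}\label{drift}
\E\langle G_s,\Psi_{t+1}-\Psi_t\rangle\ge\frac{\eta_t}N\,\E\langle G_s,\mathcal T_tG_t\rangle-\frac{\Lambda^{O(1)}H\eta^2}N .
\end{equation}

\emph{Positivity of $\mathcal T_t$.} Work in an eigenbasis of $W_t$, and put $r_{a,l}=1/(1+e^{-l}\lambda_a)$. The map $\mathcal T_t$ multiplies entry $(a,b)$ by
\[
\sum_{l=-H}^H\big[r_{a,l}(1-r_{b,l})+r_{b,l}(1-r_{a,l})\big]\in[0,3H].
\]
If $|\log\lambda_a|\le H$, an integer $l$ nearest to $\log\lambda_a$ has $r_{a,l}\in[\frac13,\frac23]$. The multiplier is then at least $\frac13$ for every $b$. Let $\beta_t$ be the fraction of indices with $|\log\lambda_a|>H$. Lemma~\ref{spectrum} gives $\E\beta_t\lesssim K/H$.

Every row of $G_s$ has norm at most $\Lambda$ in this basis, so $\langle G_s,\mathcal T_tG_s\rangle\ge\frac13(\|G_s\|^2-\Lambda^2\beta_t)$. Since $\mathcal T_t$ is self-adjoint and positive semidefinite,
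\[
\begin{aligned}
\langle G_s,\mathcal T_tG_t\rangle&\ge\tfrac12\langle G_s,\mathcal T_tG_s\rangle-\tfrac12\langle G_t-G_s,\mathcal T_t(G_t-G_s)\rangle\\
&\ge\tfrac16\big(\|G_s\|^2-\Lambda^2\beta_t\big)-\tfrac32H\|G_t-G_s\|^2 .
\end{aligned}
\]

Insert this into Eq.~\ref{drift} and sum over $s\le t<s+L$. The left side telescopes to at most $3H\Lambda$, and the weights $\eta_t/N$ sum to a number in $[\tau/2,\tau]$. We obtain
\[
\E\|G_s\|^2\lesssim H/\tau+K/H+H\omega_s+H\eta .
\]
By Lemma~\ref{slow}, $\avg_s\E\|G_s\|^2\lesssim KT^{-1/6}$. This proves Eq.~\ref{stationary}.

\emph{The objective.} Convexity of $F$ gives
\begin{equation}\label{convex}
O_t\le F(Y-\theta)+\tfrac12\langle G_t,Z_tZ_t^T\rangle+\tfrac12\|G_t\|\,\|Y\| .
\end{equation}
The middle term is controlled by the identity
\[
\frac{2\eta_t}N\,\E\langle G_t,Z_tZ_t^T\rangle=\E\|Z_t\|^2-\E\|Z_{t+1}\|^2+\eta_t^2\,\E\|g_tZ_t\|^2 .
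\]
By Lemma~\ref{norms}, the sum of the right side over $t<\lfloor S/4\rfloor$ is $\lesssim1+\eta T^2\le2$. Over the same range, $\sum_t\eta_t/N\ge T/16$.

Average Eq.~\ref{convex} over this range with weights proportional to $\eta_t$. These weights are at most twice the uniform ones. Using Lemma~\ref{descent} to pass from $\E O_t$ to $\E O_S$, we find
\[
\E O_S-F(Y-\theta)\lesssim1/T+\sqrt K\,T^{-1/12}\|Y\| .
\]
This proves Eq.~\ref{oracle}.

\emph{The truncated PMI matrix.} Under Eq.~\ref{setting}, $\frac12d^{1/8}\le T\le d^{1/8}$. For $C'$ large the hypotheses above therefore hold, and $\gamma\le2\Lambda^Cd^{-1/192}$. Choose
\[
Y=\theta+\min\big\{\max(M,-\theta),\ \log(2/\varepsilon)\big\}.
\]
It vanishes outside the at most $2\Delta n$ entries with $P_{ab}>0$, so $\|Y\|\le\sqrt{2\Delta}\,(\theta+\log(2/\varepsilon))$. Since $\ell(x)\le e^{-x}$, the upper truncation increases $F$ by at most $\varepsilon/2$. For $C'$ large, $\gamma(1+\|Y\|)\le\varepsilon/2$, and Eq.~\ref{truncated} follows.
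\end{proof}

\subsection{Equivalence of Trained LINE(2nd) and Matrix Factorization}

For LINE(2nd), $\mu$ is supported on the scores $u_j\cdot v_i-\theta$. We show that linear-time training produces $M^+$ rather than $M$, and that an offset removes the difference.

\begin{theorem}\label{second}
Consider LINE(2nd), with any noise distribution.
\begin{enumerate}
\item[(a)] If $\theta=\log(k/\varepsilon)$ and Eq.~\ref{setting} holds, then $\E O_S\le F(M)+2\varepsilon$ and $\E\dist^2(X_S,M)\le\varepsilon$.
\item[(b)] Let $\theta=0$, and let the entries of $Z_0$ be symmetrically distributed about $0$. If Eq.~\ref{setting} holds and $n\ge e^d$, then $\E\dist^2(X_S,M^+)\le8\varepsilon$.
\item[(c)] Let $\theta$ and $Z_0$ be as in (b). For any dimension, any deterministic learning rates and any $S\le N\log n/(6\Lambda^3)$,
\[
\E O_S\ge\big(1-2\kappa^2/\sqrt n\big)\,k\log2,\qquad\text{whereas}\qquad F(M)=O\big(\Lambda^2\Delta\log n/n\big).
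\]
\end{enumerate}
\end{theorem}

\begin{proof}
Raising the entries of $M$ to $-\theta$ increases $F$ by at most $k\ell(\theta)\le ke^{-\theta}$. So Eq.~\ref{truncated} gives the first claim of (a). Eq.~\ref{scalar} at $x=M_{ab}$, read as a limit when $M_{ab}$ is infinite, gives $F(X)-F(M)\ge2\dist^2(X,M)$. This proves the second claim.

Now let $\theta=0$. We start with three estimates that hold for both orders of LINE.

First, $Q_{ab}\le\kappa^2/n^2$, so the support of $P$ has $Q$-mass at most $2\Delta\kappa^2/n$. Consider the matrix equal to $\log n$ on that support and to $-\infty$ elsewhere. It shows that $F(M)=O(\Lambda^2\Delta\log n/n)$. The matrix $M^+$ minimizes $F$ among entrywise nonnegative matrices, so replacing $-\infty$ by $0$ shows that $F(M^+)\le k\log2+O(\Lambda^2\Delta\log n/n)$. Under Eq.~\ref{setting}, with $C'$ large, Eq.~\ref{truncated} then gives
\begin{equation}\label{plateau}
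F(M^+)\le k\log2+\varepsilon,\qquad \E O_S\le k\log2+2\varepsilon .
\end{equation}

Second, we have $\ell(x)\ge(1-\sigma(x))^2$, and Eq.~\ref{scalar} at $0$ reads
\begin{equation}\label{atzero}
\ell(-x)\ge\log2+\frac x2+2\Big(\sigma(x)-\frac12\Big)^2 .
\end{equation}
Hence, with $J(X)=\sum_{a,b}\big[P_{ab}(1-\sigma(X_{ab}))^2+kQ_{ab}(\sigma(X_{ab})-\frac12)^2\big]$,
\begin{equation}\label{lower}
F(X)\ge k\log2+\frac k2\sum_{a,b}Q_{ab}X_{ab}+J(X).
\end{equation}

Third, Eqs.~\ref{plateau} and~\ref{lower} give $J(M^+)\le\varepsilon$. Applying the triangle inequality to the $P$ and $Q$ parts separately, we get
\begin{equation}\label{distance}
\dist^2(X,M^+)\le2J(X)+2J(M^+)\le2J(X)+2\varepsilon .
\end{equation}

It remains to handle the linear term in Eq.~\ref{atzero}. For each row $e$, let $\mathcal C_e$ start as $\{e\}$ and absorb $\mathcal I_t$ at every step at which it meets $\mathcal I_t$. Call a pair $(a,b)$ \emph{linked} if some $\mathcal C_e$ contains both rows at time $S$. This depends only on the samples.

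Given the samples, row $a$ of $Z_S$ is a function of the initial rows $e$ with $a\in\mathcal C_e$. This function is odd, because negating $Z_0$ negates the whole trajectory. The two rows of an unlinked pair are therefore conditionally independent with mean zero, and their score has conditional mean zero.

In one step, $|\mathcal C_e|$ grows by at most $\Lambda$, and it grows with probability at most $\Lambda|\mathcal C_e|/N$. So $\E|\mathcal C_e|^2$ is multiplied by at most $1+3\Lambda^3/N$. The expected $Q$-mass of the linked pairs is thus at most
\[
\frac{\kappa^2}{n^2}\sum_e\E|\mathcal C_e|^2\le\zeta:=\frac{2\kappa^2}n\,e^{3\Lambda^3S/N}.
\]

In the negative part of the objective, use Eq.~\ref{atzero} on unlinked pairs and $\ell\ge0$ on linked pairs. Since $(\sigma-\frac12)^2\le\frac14$ and $\log2+\frac14<1$, this gives both
\[
\E O_S\ge(1-\zeta)\,k\log2\qquad\text{and}\qquad \E O_S\ge k\log2+\E J(X_S)-k\zeta .
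\]
In (c) we have $\zeta\le2\kappa^2/\sqrt n$, so the first inequality is the claim. In (b) we have $S/N\le d^{5/8}$ and $n\ge e^d$, so $k\zeta\le\varepsilon$. The second inequality and Eq.~\ref{plateau} give $\E J(X_S)\le3\varepsilon$, and Eq.~\ref{distance} finishes the proof.
\end{proof}

On large sparse networks, then, the factorization that LINE(2nd) computes in linear time is\footnote{The sigmoid in $\dist$ cannot be dropped. On most of the edge mass $M_{ij}$ is of order $\log n$, while Lemma~\ref{norms} bounds the typical score independently of $n$. The statement is that edge scores are large and the scores of random pairs are close to $0$. It does not resolve differences between large PMI values.}
\begin{equation}
u_j\cdot v_i\approx\max\{\mathrm{PMI}(i,j)-\log k,\ 0\}\qquad\text{in the sense of }\dist .
\end{equation}

\subsection{Equivalence of Trained LINE(1st) and Matrix Factorization}

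For LINE(1st) the network is undirected, and as in~\cite{wwy} we take $q_i=\deg(i)/\vol$.\footnote{Theorem~\ref{main} also holds for the $3/4$ power. Proportionality to the degree is used only for the matching lower bound below.} In this case training is globally near-optimal with no offset and for every $n\ge d$.

\begin{theorem}\label{first}
Consider LINE(1st) with $\theta=0$ and $q\propto\deg$. Let $O^*$ be the infimum of its objective over all embeddings of all dimensions. If Eq.~\ref{setting} holds, then
\[
\E O_S\le O^*+2\varepsilon\qquad\text{and}\qquad\E\dist^2(X_S,M^+)\le6\varepsilon .
\]
In particular, $O_S\le O^*+\sqrt{2\varepsilon}$ with probability at least $1-\sqrt{2\varepsilon}$.
\end{theorem}

\begin{proof}
Here $Q=qq^T$. For every embedding, in any dimension,
\[
\sum_{i,j}Q_{ij}X_{ij}=\Big|\sum_iq_iv_i\Big|^2\ge0 .
\]
So Eq.~\ref{lower} gives $O(Z)\ge k\log2+J(X)$, and hence $O^*\ge k\log2$. Eq.~\ref{plateau} now yields $\E O_S\le O^*+2\varepsilon$ and $\E J(X_S)\le2\varepsilon$. The distance bound follows from Eq.~\ref{distance}. The last claim is Markov's inequality for $O_S-O^*\ge0$.
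\end{proof}

Thus LINE(1st), started from its usual initialization, solves its nonconvex problem to any fixed accuracy on every large network of bounded degree, in constant dimension and linear time. The factorization it computes is
\begin{equation}
v_i\cdot v_j\approx\max\{\mathrm{PMI}(i,j)-\log k,\ 0\}\qquad\text{in the sense of }\dist .
\end{equation}

\begin{thebibliography}{99}

\bibitem{line} J.~Tang, M.~Qu, M.~Wang, M.~Zhang, J.~Yan, and Q.~Mei. LINE: Large-scale information network embedding. In \emph{WWW}, 2015.

\bibitem{wwy} Q.~Wang, Z.~Wang, and X.~Ye. Equivalence between LINE and matrix factorization. arXiv:1707.05926, 2017.

\bibitem{levy} O.~Levy and Y.~Goldberg. Neural word embedding as implicit matrix factorization. In \emph{NIPS}, 2014.

\bibitem{netmf} J.~Qiu, Y.~Dong, H.~Ma, J.~Li, K.~Wang, and J.~Tang. Network embedding as matrix factorization: Unifying DeepWalk, LINE, PTE, and node2vec. In \emph{WSDM}, 2018.

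\bibitem{chanpuriya} S.~Chanpuriya, C.~Musco, K.~Sotiropoulos, and C.~Tsourakakis. Node embeddings and exact low-rank representations of complex networks. In \emph{NeurIPS}, 2020.

\bibitem{davison} A.~Davison and M.~Austern. Asymptotics of network embeddings learned via subsampling. arXiv:2107.02363, 2021.

\bibitem{harker} C.~Harker and A.~Bhaskara. Convergence guarantees for the DeepWalk embedding on block models. arXiv:2410.20248, 2024.

\bibitem{karkada} D.~Karkada, J.~B. Simon, Y.~Bahri, and M.~R. DeWeese. Closed-form training dynamics reveal learned features and linear structure in word2vec-like models. In \emph{NeurIPS}, 2025.

\bibitem{stoger} D.~St\"oger and M.~Soltanolkotabi. Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction. In \emph{NeurIPS}, 2021.

\bibitem{ma} J.~Ma and S.~Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. arXiv:2402.06756, 2024.

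\bibitem{chizat} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. In \emph{NeurIPS}, 2018.

\bibitem{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NIPS}, 2015.

\bibitem{gunasekar} S.~Gunasekar, B.~Woodworth, S.~Bhojanapalli, B.~Neyshabur, and N.~Srebro. Implicit regularization in matrix factorization. In \emph{NIPS}, 2017.

\bibitem{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem{rv} M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{International Mathematics Research Notices}, 2015(19):9594--9617, 2015.

\end{thebibliography}
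\end{document}
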